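# How Slow Can the Discriminator of an Overparameterized GAN Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Global guarantees for Gradient Descent/Ascent (GDA) on overparameterized GANs ask the discriminator to learn much faster than the generator. We ask whether overparameterization can replace this separation of time scales. Let $\eta$ and $\mu$ be the step sizes of the generator and the discriminator, and let $\beta$ be the norm of the model's Jacobian.

For a one-hidden-layer ReLU generator of polynomial width and a linear discriminator, no separation is needed. Simultaneous GDA converges geometrically whenever $\eta\beta^2\le1-\delta$, for all $\mu\in(0,1]$ at once. Lazy training cannot explain this. For general models whose Jacobian varies by at most $\epsilon$, we determine the region of guaranteed convergence in the lazy limit, including its constants:

$$\eta\beta^2+2\epsilon\sqrt{\eta/\mu}<1 .$$

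We also determine the region for alternating GDA. Finally, we give a discriminator with slightly nonlinear features against which the same ReLU generator, however wide, oscillates forever with probability bounded away from zero when the steps are small and $\mu/\eta<4\epsilon^2$.

## 1 Introduction

GANs are often trained with a discriminator that takes larger or more frequent steps than the generator (Heusel et al., 2017). Much of the theory depends on this choice. A fast discriminator stays near its best response, so GDA behaves like gradient descent on a single loss. A slow discriminator makes the two players oscillate, and that comparison is lost.

Balaji et al. (2021) proved that simultaneous GDA reaches a global saddle point when the generator is a wide one-hidden-layer network and the discriminator is linear. Their proof uses both laziness, meaning that the Jacobian hardly changes, and a fast discriminator, with $\mu/\eta\ge8\beta^2$. Since $\beta^2$ grows linearly with the width, a wider generator needs a faster discriminator in their theory. Their experiments keep the learning rates fixed, and there wider models train more stably.

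This raises the question of how much discriminator speed overparameterization can replace. The linearized game is stable for every $\mu\in(0,1]$ once $\eta\beta^2<1$. However, it oscillates about $\beta\sqrt{\eta/\mu}$ times before settling, so a small nonlinearity has many opportunities to add energy. We determine when it can do so.

Our contributions are as follows.

- For the GAN of Balaji et al., one network of polynomial width converges against arbitrarily slow discriminators, with the generator's step size held fixed (Theorem 2.1). The proof rests on an approximate conservation law for ReLU neurons.
- For general lazy models, we give matching sufficient and necessary conditions on the step sizes, for simultaneous and alternating GDA (Theorems 2.2 and 2.3). For small steps, the required ratio $\mu/\eta$ falls from $8\beta^2$ to $4\epsilon^2$.
- With nonlinear discriminator features, no generator width removes the need for separation (Theorem 2.4).

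## 2 Theoretical results

### 2.1 Problem formulation

Given data $x_1,\dots,x_n$, latent codes $z_1,\dots,z_n\in\mathbb R^D$, a generator $\mathcal G_\theta$ and a discriminator $x\mapsto\langle d,\psi(x)\rangle$, consider

$$\min_{\theta\in\mathbb R^p}\max_{d\in\mathbb R^m}\ \langle d,f(\theta)-y\rangle-\tfrac12|d|^2,\qquad f(\theta)=\frac1n\sum_i\psi(\mathcal G_\theta(z_i)),\quad y=\frac1n\sum_i\psi(x_i).$$

Every pair $(\theta,0)$ with $f(\theta)=y$ is a global saddle point. Write $r_t=f(\theta_t)-y$, and let $J$ be the Jacobian of $f$, with $\mathrm{ReLU}'(0)=1$. For $\eta>0$ and $0<\mu\le1$, GDA is

$$d_{t+1}=(1-\mu)d_t+\mu r_t,\qquad \theta_{t+1}=\theta_t-\eta J(\theta_t)^T\hat d_t. \tag{1}$$

The *simultaneous* scheme has $\hat d_t=d_t$, and the *alternating* scheme has $\hat d_t=d_{t+1}$. The latter, with $\mu=1$, is gradient descent against the optimal discriminator.

Near an equilibrium, the effect of the step sizes is understood through linearization (Mescheder et al., 2018; Fiez & Ratliff, 2020; Li et al., 2022). Global results under Polyak–Łojasiewicz (PL) conditions use separated time scales (Yang et al., 2020; Doan, 2021), and Patel & Vlatakis-Gkaragkounis (2025) apply that approach to wide smooth networks. Mourrat (2026) showed that PL conditions alone allow periodic orbits of the GDA flow. To our knowledge, no earlier result identifies the necessary separation in terms of the variation of the Jacobian.

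### 2.2 Definition of a lazy model

We call $f$ **$(\alpha,\beta,\epsilon)$-lazy** on a ball if there is an $m\times p$ reference matrix $J_0$, with $m$ singular values in $[\alpha,\beta]$, such that on that ball

$$\|J(\theta)-J_0\|\le\epsilon\qquad\text{and}\qquad \theta\mapsto f(\theta)-J_0\theta\ \text{ is $\epsilon$-Lipschitz}.$$

For smooth maps, and for the ReLU model below, the second condition follows from the first by integration along segments. Balaji et al. take $J_0=J(\theta_0)$. The role of overparameterization is to make $\epsilon/\alpha$ small.

### 2.3 Results for one-hidden-layer generators and linear discriminators

Let $\psi(x)=x$ and $\mathcal G(z)=V\,\mathrm{ReLU}(Wz)$, where $V\in\mathbb R^{m\times k}$ is fixed and $W\in\mathbb R^{k\times D}$ is trained. The entries of $V$ and $W_0$ are independent standard Gaussians. Other variances reduce to this case by rescaling. We assume

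$$\tfrac12\sqrt D\le|z_i|\le2\sqrt D,\qquad |\langle z_i,z_j\rangle|\le\tfrac14|z_i||z_j|\quad(i\ne j). \tag{2}$$

Standard Gaussian codes satisfy (2) with probability at least $1-Cn^2e^{-cD}$.

**Theorem 2.1.** *There is an absolute constant $C_0$ such that, for each $\delta\in(0,1)$, there are $c,C>0$ with the following property. Assume (2), let $\zeta\in(0,1)$, and suppose that*

$$k\ge C\big(nmD(1+|y|)/\zeta\big)^{C_0}.$$

*Put $\beta=\|J(W_0)\|$. With probability at least $1-\zeta$, for **all** $\mu\in(0,1]$ and **all** $0<\eta\le(1-\delta)/\beta^2$, simultaneous GDA started at $(W_0,0)$ converges to a global saddle point, and*

$$|r_t|\le C\big(1-c\min\{\mu,\eta\beta^2\}\big)^t|r_0|.$$

The width does not depend on $\mu$. The bound on $\eta$ is the natural one, because the linearized iteration is unstable when $\eta\beta^2>1$. We do not optimize the polynomial, which is larger than that of Balaji et al. and involves $n$.

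The closest earlier idea is due to Vlatakis-Gkaragkounis et al. (2021). In continuous time, a smooth unit with scalar output moves back and forth along a single gradient curve, and this yields a Lyapunov function for GDA. Two obstacles arise in our setting. Gradient curves of a ReLU neuron merge and branch. Moreover, when $\eta$ is fixed, the discretization error remains as large as the damping while $\mu\to0$. Lemma A.2 handles both, with constants independent of the number of oscillations.

### 2.4 How much separation does a general lazy model need?

Define

$$\Gamma_{\rm sim}=\eta\beta^2+2\epsilon\sqrt{\frac\eta\mu},\qquad \Gamma_{\rm alt}=\frac{\eta\mu\beta^2}{4-2\mu}+(4-2\mu)\,\epsilon^2\,\frac\eta\mu,$$

and let $\Gamma$ denote the quantity belonging to the scheme in use.

**Theorem 2.2.** *For each $\delta\in(0,1)$ there are $c,C>0$ with the following property. Put $A_0=|r_0|/\alpha+\sqrt{\eta/\mu}\,|d_0|$. Suppose that $f$ is $(\alpha,\beta,\epsilon)$-lazy on the ball of radius $2CA_0$ about $\theta_0$, with $\epsilon\le c\alpha$. If $\Gamma\le1-\delta$, then $\theta_t$ converges to a point $\theta_\infty$ with $f(\theta_\infty)=y$, and*

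$$|\theta_t-\theta_\infty|+\sqrt{\eta/\mu}\,|d_t|\le C\big(1-c\min\{\mu,\eta\alpha^2\}\big)^tA_0.$$

**Theorem 2.3.** *Suppose that $0<\epsilon<\beta$ and $(1-\epsilon^2/\beta^2)\,\Gamma>1$. There is a $C^\infty$ map $f:\mathbb R^2\to\mathbb R^2$, $(\beta,\beta,\epsilon)$-lazy on the whole plane, and an initialization with $d_0=0$, for which $|r_t|$ grows geometrically.*

Appending linear coordinates gives examples for every $\alpha\le\beta$ and $p\ge m\ge3$. Thus $\Gamma=1$ is the exact boundary as $\epsilon/\alpha\to0$, uniformly in the dimensions, the step sizes and the condition number.

By comparison, Theorem A.4 of Balaji et al. assumes $\mu/\eta\ge8\beta^2$ and $\epsilon=O(\alpha^2/\beta)$. They also observe that their bounds for GDA and for gradient descent require the same overparameterization. For general models this ceases to hold when the discriminator is slow. Gradient descent tolerates $\epsilon\le c\alpha$, while GDA also needs $\epsilon=O(\sqrt{\mu/\eta})$.

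A slow discriminator can also help. With alternating updates, $\eta=1/(\alpha\beta)$ and $\mu=\alpha/\beta$, Theorem 2.2 gives the rate $1-c\alpha/\beta$, compared with $1-c\alpha^2/\beta^2$ against the optimal discriminator. Related acceleration results are known for alternating GDA on convex-concave games (Zhang et al., 2022) and for momentum on wide networks (Wang et al., 2021).

### 2.5 Can a wide generator compensate for nonlinear features?

The example in Theorem 2.3 is tailored to one trajectory. We now show that the same threshold produces a robust failure for a randomly initialized ReLU generator.

Identify $\mathbb R^2$ with $\mathbb C$, and let $\Pi$ be the projection onto the unit disc. For $0<\epsilon<1$, put

$$\psi(x)=bx+2i\epsilon\,\Pi(x),\qquad b=\sqrt{1-\epsilon^2}.$$

Since $2\Pi-\mathrm{id}$ is nonexpansive, $\psi$ differs from the rotation $x\mapsto(b+i\epsilon)x$ by an $\epsilon$-Lipschitz map.

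**Theorem 2.4.** *Use these features, one data point $x_1=0$, one unit code $z$, and the generator $V\,\mathrm{ReLU}(Wz)$. Draw all entries independently, those of $V$ from $\mathcal N(0,2/k)$ and those of $W_0,d_0$ from $\mathcal N(0,1)$. Fix a ratio $\mu/\eta<4\epsilon^2$. There are $p_0,\eta_0,k_0>0$, depending only on this ratio and $\epsilon$, such that for every $\eta\le\eta_0$ and $k\ge k_0$, with probability at least $p_0$, either scheme satisfies $|\mathcal G_{W_t}(z)-x_1|>1$ for all $t$.*

The ratio $4\epsilon^2$ is the small-step limit of both boundaries $\Gamma=1$. Local analysis cannot detect this failure, because $\psi$ is linear near the data point.

## 3 Conclusion

In a general lazy model, the discriminator's speed has to be measured against the variation of the Jacobian, and $\Gamma<1$ is the exact condition in the lazy limit. A wide one-hidden-layer generator with a linear discriminator does better, because its neurons cannot accumulate energy over repeated oscillations. Nonlinear discriminator features can remove this protection at every large width. Our results concern deterministic updates and fixed features. Minibatch noise and trained features remain open.

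# Appendix

## A Proofs

### A.1 Notation

Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $\delta$. Set

$$h=\sqrt{\eta\mu},\qquad\lambda=\sqrt{\mu/\eta},\qquad q_t=d_t/\lambda.$$

Then $\mu=h\lambda$. With a superscript $+$ denoting the next iterate, (1) becomes

$$q^+=(1-\mu)q+hr,\qquad\theta^+=\theta-hJ(\theta)^T\hat q.$$

We twice use the following fact: a $2\times2$ matrix $M$ multiplies the quadratic form $u\mapsto\det[u,Mu]$ by $\det M$.

### A.2 Proof sketch of the main results

For Theorem 2.2, we track the displacement of the parameters from the solution set instead of the residual. In these coordinates the nonlinearity contributes two errors of relative size about $h\epsilon$ per step, with no factor of $\beta/\alpha$. We compare them with the dissipation of a quadratic Lyapunov function. Theorem 2.3 aligns the two errors so that both add energy.

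For Theorem 2.1, bounding each step separately is insufficient. We instead bound the total energy supplied by a neuron over an entire damping period. Theorem 2.4 follows from an explicit attracting circle.

### A.3 Analysis of GDA: proof of Theorem 2.2

**Step 1: Reduction to $2m$ variables.** Extend $f-J_0\theta$ from the ball to $\mathbb R^p$ by composing it with the projection onto the ball, and put $J=J_0$ outside. It suffices to prove the estimate for this extension, since the estimate keeps all iterates in the ball.

Choose orthonormal coordinates in which $\theta=(\theta^\parallel,\theta^\perp)$ and $J_0=[\Sigma\ \ 0]$, with $\Sigma=\mathrm{diag}(\sigma_i)$. By the contraction principle, $f=y$ has a unique solution $\theta^\parallel=F(\theta^\perp)$ for each $\theta^\perp$, and $F$ is $\epsilon/(\alpha-\epsilon)$-Lipschitz. Put $x=\theta^\parallel-F(\theta^\perp)$. Then

$$|r-\Sigma x|\le\epsilon|x|,\qquad|(\theta^\perp)^+-\theta^\perp|\le h\epsilon|\hat q|. \tag{3}$$

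Write $a_i=h\sigma_i$ and $e=h\epsilon/(1-\epsilon/\alpha)$. With products taken entrywise,

$$x^+=x-a\hat q+e_1,\quad q^+=(1-\mu)q+ax+e_2,\qquad |e_1|\le e|\hat q|,\quad|e_2|\le e|x|. \tag{4}$$

**Step 2: A perturbation lemma.** Given numbers $S_i\in(0,1]$, define, for $u=(X,Y)\in\mathbb R^{2m}$,

$$\tau_i=\frac{S_i^2}{S_i^2+\mu^2},\qquad\kappa=\frac{\mu}{\min_iS_i},\qquad[u]^2=\sum_i(\tau_iX_i^2+Y_i^2).$$

These satisfy $\mu\le\kappa$, $S_i\le\sqrt{2\tau_i}$, $1-\tau_i\le\kappa^2$ and $|u|^2\le(1+\kappa^2)[u]^2$. Consider a form

$$Q(u)=|u|^2-\sum_i(b_iX_iY_i+b_i'Y_i^2),\qquad|b_i|\le2\sqrt{\tau_i(1-\tau_i)},\quad0\le b_i'\le\mu.$$

In the lemma, $\bar u$ represents the unperturbed successor of $u$.

**Lemma A.1.** *Let $K\ge1$, $E\ge0$ and $B=1+K\min\{\kappa,1\}$. Suppose that*

1. *$Q(\bar u)\le Q(u)-\Lambda[u]^2/B$;*
2. *$|\bar u|\le K|u|$ and $[\bar u]\le K[u]$;*
3. *$u^+-\bar u=(\Delta_1+\sqrt\tau\,\Delta_2,\ \Delta_3)$, with $|\Delta_1|\le KE[u]$ and $|\Delta_2|,|\Delta_3|\le KE|u|$;*
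4. *$|u^+|^2-|\bar u|^2\le(2E+KE\kappa+KE^2)|u|^2$.*

*Then, with $C$ depending only on $K$,*

$$Q(u^+)\le Q(u)-\frac{\Lambda-2E-C(E\kappa+E^2+E^2\kappa^2)}{B}\,[u]^2.$$

**Proof.** Suppose first that $\kappa\le1$. The form $Q-|\cdot|^2$ has norm at most $2\kappa$. Conditions 2–4 therefore give

$$Q(u^+)-Q(\bar u)\le(2E+CE\kappa+CE^2)(1+\kappa^2)[u]^2.$$

Now suppose that $\kappa>1$, and expand $Q$ about $\bar u=(\bar X,\bar Y)$. Since $|b_i|\le2\sqrt{\tau_i}$, every linear term contains a factor $\Delta_1$, $\sqrt\tau\bar X$ or $\bar Y$. Each such term is at most $CE|u|[u]$, so

$$Q(u^+)-Q(\bar u)\le CE|u|[u]+CE^2|u|^2\le C(E\kappa+E^2\kappa^2)[u]^2.$$

In either case, multiply by $B$ and use condition 1. ∎

For each scheme we will verify these conditions with $K=K(\delta)$, together with

$$\tfrac14|u|^2\le Q(u)\le\tfrac32|u|^2,\qquad|\hat q|\le C[u],\qquad\kappa\le\frac{C\mu}{h\alpha},\qquad E\le Ch\epsilon\le C'\mu, \tag{5}$$

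$$\Lambda-2E\ge\mu(\delta/2-C\epsilon/\alpha). \tag{6}$$

The bound $h\epsilon\le\mu$ follows directly from $\Gamma\le1$ in both schemes.

**Step 3: Simultaneous updates.** Take $u=(x,q)$, $S_i=a_i\le\sqrt\mu$, $E=e$, and

$$b_i=(1+\mu)\sqrt{\tau_i(1-\tau_i)},\qquad b_i'=0.$$

Here $\bar u=(X-aY,\ aX+(1-\mu)Y)$. Direct expansion gives

$$Q(u)-Q(\bar u)=\sum_i(\mu-a_i^2)\Big[\tau_iX_i^2+\big(1+(1-\tau_i)(1-\mu)\big)Y_i^2-(1-\mu)\sqrt{\tau_i(1-\tau_i)}X_iY_i\Big].$$

The bracket is at least $(1-\frac12\sqrt{1-\tau_i})(\tau_iX_i^2+Y_i^2)$. Condition 1 thus holds with $\Lambda=\mu(1-\eta\beta^2)$.

Condition 2 follows from $a_i\le\sqrt{2\tau_i}$, and condition 3 from (4). For condition 4, use $|u^+-\bar u|\le E|u|$ and $|\bar u|\le(\sqrt{1+\mu}+\mu)|u|\le(1+2\kappa)|u|$.

The bounds (5) hold because $|b_i|\le1$ and $S_i\ge h\alpha$. Finally, $\Lambda-2h\epsilon=\mu(1-\Gamma_{\rm sim})$, which gives (6).

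**Step 4: Alternating updates.** Put

$$\nu=\sqrt{1-\mu/2},\qquad\gamma=\sqrt{1-h^2\beta^2/(4\nu^2)}\ge\sqrt\delta.$$

Define $\omega_i\in(0,\pi/2)$ by $\sin\omega_i=a_i/(2\nu)$, so that $\cos\omega_i\ge\gamma$. Use the coordinates

$$X=x\cos\omega,\qquad Y=\nu q+x\sin\omega.$$

One step of (4) is the composition of four operations:

- Replace $Y$ by $(1-\mu)Y+\nu e_2$.
- Rotate each pair by $\omega_i$. The result is $(x-aq^+/2,\ \nu q^+\cos\omega)$.
- Add $e_1$ to the first component.
- Rotate each pair by $\omega_i$ again.

Thus $\bar u$ is the rotation of $(X,(1-\mu)Y)$ by $2\omega$. Take

$$S_i=\sin2\omega_i\ge\gamma h\alpha,\quad E=e/\gamma,\quad b_i=\cos(2\omega_i)\sqrt{\tau_i(1-\tau_i)},\quad b_i'=\mu\tau_i.$$

Both $|b_i|$ and $b_i'$ are at most $\sqrt{\tau_i(1-\tau_i)}\le\frac12$. This gives all of (5) except the bound on $\hat q$. For that bound, $\tan\omega_i\le C\sqrt{\tau_i}$ and $E(1+\kappa)\le C$ give $|q^+|\le C[u]+E|u|\le C[u]$.

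In each coordinate pair, $Q=(1-\tau)|u|^2+\tau Q_1$, where

$$Q_1=X^2+(1-\mu)Y^2-\mu\cot(2\omega)XY.$$

The determinant fact in Section A.1 gives $Q_1(\bar u)=(1-\mu)Q_1(u)$. The decrease of $Q$ in that pair is therefore

$$\mu\big[\tau X^2+(2-\mu-\tau)Y^2-bXY\big]\ge\mu(1-w)(\tau X^2+Y^2),\qquad w=\sqrt{1-\tau}\,(\sqrt\tau+\tfrac12),$$

where we used $2-\mu-\tau\ge1-\mu\tau$. Since $w\le0.9$ for $\tau\in[0,1]$, we have $1-w\ge1/(1+10w)$. Condition 1 follows with $\Lambda=\mu$.

Conditions 2 and 3 follow from $S_i\le\sqrt{2\tau_i}$, the bound on $q^+$, and

$$u^+-\bar u=(e_1\cos\omega-\nu e_2\sin2\omega,\ \ e_1\sin\omega+\nu e_2\cos2\omega).$$

In the four operations above, each error changes one component by at most $E/\nu$ times the norm of the other. Hence $|u^+|^2\le(1+E/\nu+E^2/\nu^2)^2|\bar u|^2$. This gives condition 4, because $|\bar u|\le|u|$ and $1/\nu\le1+\kappa$.

Finally, $\Gamma_{\rm alt}\le1-\delta$ implies $2\nu h\epsilon/\gamma\le\mu\sqrt{1-\delta}$. The quantity $2E$ exceeds the left side by at most $2E(\mu+\epsilon/\alpha)\le C\mu\epsilon/\alpha$, where we used $\mu\le\kappa$ and (5). This proves (6).

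**Step 5: Convergence.** By (5) and $\mu\le\kappa$,

$$E\kappa+E^2+E^2\kappa^2\le C\mu\epsilon/\alpha.$$

For $\epsilon\le c\alpha$, Lemma A.1 now gives $Q_{t+1}\le Q_t-c\mu[u_t]^2$, where $Q_t=Q(u_t)$. Consequently,

$$Q_{t+1}\le\big(1-c\min\{\mu,\eta\alpha^2\}\big)Q_t,\qquad\sqrt{Q_t}-\sqrt{Q_{t+1}}\ge\frac{c\mu}{1+\kappa}[u_t].$$

The second inequality, with (3) and (5), controls the remaining parameters:

$$\sum_{j\ge t}|\theta^\perp_{j+1}-\theta^\perp_j|\le\frac{Ch\epsilon(1+\kappa)}{\mu}\sqrt{Q_t}\le C\sqrt{Q_t}.$$

Set $\theta_\infty=(F(\theta_\infty^\perp),\theta_\infty^\perp)$. Then $|\theta_t-\theta_\infty|+|q_t|\le C\sqrt{Q_t}$, and (3) gives $\sqrt{Q_0}\le CA_0$. ∎

### A.4 Lemmas on ReLU neurons and the initialization

Let $v_\ell$ be the columns of $V$ and $w_\ell$ the rows of $W$. Define

$$H(w)=\frac1n\sum_i\mathrm{ReLU}\langle z_i,w\rangle,\qquad g(w)=\frac1n\sum_iz_i\mathbf 1\{\langle z_i,w\rangle\ge0\},\qquad L=2\sqrt D.$$

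Then $f(W)=\sum_\ell v_\ell H(w_\ell)$, and each neuron obeys $w_\ell^+=w_\ell-h\langle v_\ell,q\rangle g(w_\ell)$. The following two lemmas are proved in Appendix B.

**Lemma A.2 (Work done by a neuron).** *Let $\tilde H(w)=\langle a_0,w\rangle+\sum_{i\in I}\mathrm{ReLU}\langle a_i,w\rangle$, with $|I|\le2$ and $|a_0|+\sum_{i\in I}|a_i|\le L$. Suppose the $a_i$, $i\in I$, are nonzero and their pairwise cosine is at most $1/4$ in absolute value. Let $\tilde g$ be the gradient with $\mathrm{ReLU}'(0)=1$. For real steps of arbitrary signs, let*

$$w_{t+1}=w_t+s_t\tilde g(w_t),\qquad0\le t<T.$$

*Set $s_{-1}=s_T=0$ and*

$$S_t=\sum_{0\le j<t}s_j,\qquad M=\max_{t\le T}|S_t|+\sum_{t=0}^T|s_t-s_{t-1}|. \tag{7}$$

*Then, with an absolute constant $C$,*

$$\max_{t\le T}|w_t-w_0|\le4LM,\qquad\Big|\sum_{t<T}s_t\big(\tilde H(w_t)-\tilde H(w_0)\big)\Big|\le CL^2M^2.$$

The bounds do not involve the path length $\sum_t|s_t|$, which grows without bound as $\mu\to0$.

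Put $\rho=k^{-2/5}$. Call a neuron *marginal* if the closed ball of radius $\rho$ about its initial weight meets some hyperplane $z_i^\perp$. Write $A\lesssim B$ if $A\le C\big(nmD(1+|y|)/\zeta\big)^{C_1}B$, with $C_1$ absolute.

**Lemma A.3 (Initialization).** *Under the assumptions of Theorem 2.1, the following hold with probability at least $1-\zeta$.*

1. *Each of these balls meets at most two hyperplanes, and there are $\lesssim k^{3/5}$ marginal neurons.*
2. *$\max_\ell|v_\ell|\lesssim k^{1/40}$ and $|r_0|\lesssim\sqrt k$.*
3. *$\beta^2\ge ck$ and $\sigma_{\min}(J(W_0))\ge3\beta/4$.*
4. *On any Frobenius ball about $W_0$ of radius $R\lesssim1$, the map $f$ is $(3\beta/4,\beta,\epsilon)$-lazy with $\epsilon/\beta\lesssim k^{-3/40}$.*

### A.5 Proof of Theorem 2.1

Work on the event of Lemma A.3, which does not depend on the step sizes. The radius required by Theorem 2.2 is $C|r_0|/\beta\lesssim1$. If $\lambda\ge4\epsilon/\delta$, then $\Gamma_{\rm sim}\le1-\delta/2$, and that theorem gives the result, using $|r_t|\le2\beta|\theta_t-\theta_\infty|$. Since $\epsilon/\beta$ is small, it remains to treat $\lambda\le\beta/2$.

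**Localization.** For each neuron, freeze the activation indicators whose hyperplanes miss its ball. This replaces $H$ by a function $H_\ell$ of the type in Lemma A.2, which is linear unless the neuron is marginal. We analyze the modified iteration and then check that every neuron stays in its ball, where the two iterations agree.

Define a positive matrix $\Sigma$ and a number $\iota$ by

$$\Sigma^2=\sum_{\ell\text{ not marginal}}|g(w_{\ell,0})|^2v_\ell v_\ell^T,\qquad\iota=\frac{L^2}{\beta^2}\sum_{\ell\text{ marginal}}|v_\ell|^2\lesssim k^{-7/20}.$$

The width assumption makes $\iota$ as small as we need in terms of $\delta$. The first sum, taken over all neurons, equals $J(W_0)J(W_0)^T$. Hence the eigenvalues of $\Sigma$ lie in $[\beta/2,\beta]$.

**One damping period.** Divide time into periods of length $T=\lceil10/(\delta\mu)\rceil$. Fix a period, relabel its start as time $0$, and put $A=|r_0|/\beta+|q_0|$. Define $S_t$ and $M$ by (7), now for the vectors $s_t=-hq_t$. Let

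$$x_t=\Sigma^{-1}r_0+\Sigma S_t,\qquad\xi_t=\sum_{\ell\text{ marginal}}v_\ell\big(H_\ell(w_{\ell,t})-H_\ell(w_{\ell,0})\big).$$

Then $r_t=\Sigma x_t+\xi_t$, and

$$x_{t+1}=x_t-h\Sigma q_t,\qquad q_{t+1}=(1-\mu)q_t+h\Sigma x_t+h\xi_t. \tag{8}$$

Write $u_t=(x_t,q_t)$ and $U=\max_{t\le T}|u_t|$.

Apply Lemma A.2 to each marginal neuron, with steps $\langle v_\ell,s_t\rangle$. Truncating a sequence does not increase $M$, so for every $t\le T$,

$$|\xi_t|\le4\iota\beta^2M,\qquad\Big|\sum_{j<t}h\langle q_j,\xi_j\rangle\Big|\le C\iota\beta^2M^2. \tag{9}$$

We have $|S_t|\le4U/\beta$. Using (8), $\mu\le h\beta\le1$ and $Th^2\le C/\beta^2$, we obtain

$$M\le\frac{4U}\beta+2hU+Th^2(2\beta U+4\iota\beta^2M)\le\frac{CU}\beta+C\iota M.$$

Thus $M\le CU/\beta$, uniformly in $\mu$.

Now use the form $P(u)=|u|^2-\lambda\langle x,\Sigma^{-1}q\rangle$, which lies between $\frac12|u|^2$ and $\frac32|u|^2$. Without $\xi_t$, (8) multiplies its component along an eigenvalue $\sigma$ of $\Sigma$ by $1-\mu+h^2\sigma^2\le1-\delta\mu$, by the determinant fact. Therefore

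$$P(u_{t+1})\le(1-\delta\mu)P(u_t)+R_t,$$

where the contribution $R_t$ of $\xi_t$ satisfies

$$|R_t-2h\langle q_t,\xi_t\rangle|\le Ch|\xi_t|\big(h\beta U+\lambda U/\beta+h|\xi_t|\big)\le C\iota\mu U^2.$$

By (9) and $T\mu\le C$, every partial sum of the $R_t$ has absolute value at most $C\iota U^2$. Summation by parts against the monotone weights $(1-\delta\mu)^{t-1-j}$ gives

$$P(u_t)\le(1-\delta\mu)^tP(u_0)+C\iota U^2\qquad(t\le T).$$

Since $P(u_0)\le6A^2$, for small $\iota$ we get $U\le4A$, and then $|u_T|^2\le(12e^{-10}+C\iota)A^2$. It follows that

$$|r_t|\le C\beta A\quad(t\le T),\qquad|r_T|/\beta+|q_T|\le A/2.$$

**All periods.** The quantity $A$ halves in each period, which gives the stated rate. By Lemma A.2, neuron $\ell$ moves at most $CL|v_\ell|A/\beta$ from its position at the start of a period. Summing over periods shows that it converges, and that its distance from initialization never exceeds

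$$CL|v_\ell|\,|f(W_0)-y|/\beta^2\lesssim k^{-19/40}.$$

For the assumed width, this is less than $\rho=k^{-16/40}$. The modified iteration is therefore the true one. ∎

### A.6 Proof of Theorem 2.3

Take $y=0$, and decrease $\epsilon$ slightly while preserving the hypothesis. Identify $\mathbb R^2$ with $\mathbb C$, so that transposing a multiplication map conjugates its coefficient. We first find $j,j_1,j_2\in\mathbb C$, with $|j|=\beta$ and $|j_1-j|,|j_2-j|\le\epsilon$, for which

$$x^+=x-h\bar j_1\hat q,\qquad q^+=(1-\mu)q+hj_2x \tag{10}$$

has a strictly dominant eigenvalue $z$ with $|z|>1$.

**Simultaneous updates.** The characteristic equation is $(1-z)(z-1+\mu)=h^2\bar j_1j_2$. The hypothesis implies

$$h^2(\beta^2-\epsilon^2)+2h\epsilon>\mu.$$

This forces $h\beta>\mu/2$, since otherwise the left side is less than $2h\beta\le\mu$. Put

$$hj=\mu/2+i\sqrt{h^2\beta^2-\mu^2/4},\qquad z_0=1-\mu+hj,\qquad z=z_0+h\epsilon\,z_0/|z_0|.$$

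Since $|z_0|^2=1-\mu+h^2\beta^2>(1-h\epsilon)^2$, we have $|z|>1$. The choices $h\bar j_1=1-z$ and $hj_2=z-1+\mu$ place $j_1,j_2$ at distance $\epsilon$ from $j$. The other root is $2-\mu-z$, and its modulus is smaller because $\mathrm{Re}\,z>1-\mu/2$.

**Alternating updates.** The two roots have product $1-\mu$ and sum $2-\mu-h^2\bar j_1j_2$. If both lie in the closed unit disc, their sum lies in the filled ellipse with real semiaxis $2-\mu$ and imaginary semiaxis $\mu$. For $\mu<1$ this follows by writing the sum as $z+(1-\mu)/z$ with $\sqrt{1-\mu}\le|z|\le1$, and for $\mu=1$ it is immediate.

Take $j_1=\sqrt{\beta^2-\epsilon^2}$, $j=j_1+i\epsilon$ and $j_2=j_1+2i\epsilon$. The sum lies outside the ellipse exactly when

$$\frac{h^2(\beta^2-\epsilon^2)}{4-2\mu}+(4-2\mu)\frac{h^2\epsilon^2}{\mu^2}>1,$$

which the hypothesis ensures. One root then has modulus greater than $1$, and the other has modulus less than $1$.

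**Realization by a smooth map.** Start (10) at $(1,0)$. This is not an eigenvector, because $j_2\ne0$. The eigenvector for $z$ has nonzero first coordinate, because $z\ne1-\mu$. Hence $x_t/z^t$ tends to a nonzero limit, and the set $\mathcal X=\{x_t\}$ is locally finite.

For each $p\in\mathcal X$, choose a smooth cutoff $\chi_p$ with values in $[0,1]$ and equal to $1$ near $p$. Take the supports disjoint and of radius at most $1$, with $|x-p||\nabla\chi_p(x)|\le\iota$. Slowly varying functions of $\log|x-p|$ achieve this for any $\iota>0$. Define

$$f(x)=j_2x+\sum_{p\in\mathcal X}\chi_p(x)(j_1-j_2)(x-p).$$

Its Jacobian is within $2\epsilon\iota$ of a convex combination of $j_1$ and $j_2$. For small $\iota$, it is therefore within the original $\epsilon$ of $J_0=j$. At each $p\in\mathcal X$ we have $f(p)=j_2p$ and $J(p)=j_1$. Thus GDA follows (10), and $r_t=j_2x_t$ grows geometrically. ∎

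### A.7 Proof of Theorem 2.4

In this section, constants depend on $\epsilon$ and on $\lambda<2\epsilon$.

**An attracting circle.** Consider the flow

$$\dot x=-\nabla\psi(x)^Tq,\qquad\dot q=\psi(x)-\lambda q,$$

where $\nabla\psi$ is the Jacobian, and call its vector field $\mathcal F$. Write $x=\varrho e^{i\varphi}$ and $q=(q_1+iq_2)e^{i\varphi}$. For $\varrho>1$,

$$\dot\varrho=-bq_1,\quad\dot q_1=b\varrho-\lambda q_1+\dot\varphi q_2,\quad\dot q_2=2\epsilon-\lambda q_2-\dot\varphi q_1,\quad\dot\varphi=\frac{2\epsilon q_1}{\varrho^2}-\frac{bq_2}\varrho.$$

The system for $(\varrho,q_1,q_2)$ has the equilibrium $(2\epsilon/\lambda,0,2\epsilon/\lambda)$, which lies in $\{\varrho>1\}$. Its linearization is

$$\begin{pmatrix}0&-b&0\\2b&0&-2b\\0&b&-\lambda\end{pmatrix},$$

with characteristic polynomial $s^3+\lambda s^2+4b^2s+2b^2\lambda$. By the Routh–Hurwitz criterion, all roots have negative real part.

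There is therefore a positive definite quadratic form $\mathcal V$ in the deviation from this equilibrium such that $\dot{\mathcal V}\le-c\mathcal V$ on a small sublevel set $\mathcal U=\{\mathcal V\le\mathcal V_0\}$. In $(x,q)$-space, $\mathcal U$ is compact, has nonempty interior, and lies in $\{|x|>1\}$. A step from $\mathcal U$ of the form $h(\mathcal F+O(\iota+h))$ gives

$$\mathcal V^+\le(1-ch)\mathcal V+Ch(\iota+h).$$

Such a step stays in $\mathcal U$ when $\iota\le1/2$ and $h$ are small enough. Fix such an $\iota$.

**The wide generator.** Let $B=2\,\mathrm{diam}\,\mathcal U+2$ and $p_\ell=\langle w_{\ell,0},z\rangle$. The law of large numbers shows that, with probability tending to $1$ as $k\to\infty$,

$$\Big\|\sum_{p_\ell>B|v_\ell|}v_\ell v_\ell^T-I\Big\|+\sum_{0\le p_\ell\le B|v_\ell|}|v_\ell|^2\le\iota. \tag{11}$$

Here the second sum has expectation $O(k^{-1/2})$. From now on, write $x_t=\mathcal G_{W_t}(z)$. The initial output $x_0$ converges in law to $\mathcal N(0,I_2)$, and $q_0$ is an independent Gaussian. So for all large $k$, with probability at least some $p_0>0$, (11) holds and $(x_0,q_0)\in\mathcal U$.

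Put $s_t=-h\nabla\psi(x_t)^T\hat q_t$ and $S_t=\sum_{j<t}s_j$. A neuron's preactivation equals $p_\ell+\langle v_\ell,S_t\rangle$ until it first becomes negative, and is constant afterwards. As long as the partial sums have norm at most $B$, (11) gives

$$|x_{t+1}-x_t-s_t|\le\iota|s_t|,\qquad|x_t-x_0-S_t|\le\iota B.$$

Suppose that $(x_j,q_j)\in\mathcal U$ and $|S_j|\le B$ for all $j\le t$. The second inequality gives $|S_t|\le B-1$, so $|S_{t+1}|\le B$ for small $h$. The first then shows that the next step is $h(\mathcal F+O(\iota+h))$, in either scheme. By induction, the iterates never leave $\mathcal U$. ∎

## B Proofs of the auxiliary lemmas

### B.1 Proof of Lemma A.2

Since $\tilde H$ is convex and $L$-Lipschitz, the inclusion $\dot w\in-\partial\tilde H(w)$ has a unique solution from each point. The solutions have speed at most $L$, and the solution maps $\Phi_\tau$ form a semigroup of nonexpansive maps (Brezis, 1973). Let $n_i=a_i/|a_i|$ for $i\in I$.

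**Tracking the flow.** Suppose a Lipschitz path satisfies $\dot{\tilde w}=-\tilde g(\tilde w+e)$ almost everywhere, with $|e|\le U$. We claim that

$$|\tilde w(\tau)-\Phi_\tau\tilde w(0)|\le3U\qquad\text{for all }\tau. \tag{12}$$

Sharifnassab et al. (2020) prove estimates of this type for general polyhedral functions, with a constant depending on the function. We need an absolute constant, and give a direct proof.

Let $w(\tau)=\Phi_\tau\tilde w(0)$. We can write $\tilde w-w=-\sum_iB_in_i$, where $B_i(0)=0$ and $\dot B_i=|a_i|(\tilde\vartheta_i-\vartheta_i)$. Here $\tilde\vartheta_i$ and $\vartheta_i$ are subgradients of ReLU at $\langle n_i,\tilde w+e\rangle$ and $\langle n_i,w\rangle$.

If $|B_i|=\max_j|B_j|>4U/3$, the angle condition shows that $\langle n_i,\tilde w+e-w\rangle$ has the sign opposite to $B_i$. Monotonicity of subgradients then gives $B_i\dot B_i\le0$. So the Lipschitz function $\max_j|B_j|$ has nonpositive derivative almost everywhere that it exceeds $4U/3$. It therefore never exceeds this value, and (12) follows.

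**An approximately conserved quantity.** Let $S_*=\min_{t\le T}S_t$, and define

$$\mathcal I_t=\Phi_{S_t-S_*}(w_t).$$

Split the steps into maximal runs on which $s_t<0$ or $s_t\ge0$. Consider a run, or an initial part of one, from time $t_1$ to time $t_2$, with largest step magnitude $s_*$.

If its steps are negative, the linear interpolation of the iterates is a path as above, with $U=Ls_*$. Thus

$$|w_{t_2}-\Phi_{S_{t_1}-S_{t_2}}w_{t_1}|\le3Ls_*.$$

If its steps are nonnegative, the interpolation traversed *backwards* is such a path, and

$$|w_{t_1}-\Phi_{S_{t_2}-S_{t_1}}w_{t_2}|\le3Ls_*.$$

In both cases, the semigroup property and nonexpansiveness give $|\mathcal I_{t_2}-\mathcal I_{t_1}|\le3Ls_*$.

The signs alternate between runs, so the sum of their values $s_*$ is at most $\sum_t|s_t-s_{t-1}|$. Also $|\mathcal I_t-w_t|\le2L\max_j|S_j|$. Together these give $|w_t-w_0|\le4LM$.

**The work.** Write $g_t=\tilde g(w_t)$ and $\vartheta_{i,t}=\mathbf 1\{\langle a_i,w_t\rangle\ge0\}$. Since $\tilde H(w_t)=\langle g_t,w_t\rangle$,

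$$\tilde H(w_t)-\tilde H(w_0)=\langle g_t,w_t-w_0\rangle+\sum_{i\in I}(\vartheta_{i,t}-\vartheta_{i,0})\langle a_i,w_0\rangle.$$

Multiply by $s_t$ and sum. With $N_i=|a_i|\sum_ts_t(\vartheta_{i,t}-\vartheta_{i,0})$, the result is

$$\tfrac12|w_T-w_0|^2-\tfrac12\sum_ts_t^2|g_t|^2+\sum_{i\in I}N_i\langle n_i,w_0\rangle.$$

The first term is at most $8L^2M^2$. For the second, summation by parts gives

$$\sum_ts_t^2=-\sum_{t=0}^TS_t(s_t-s_{t-1})\le M^2.$$

For the third, $\sum_iN_in_i=w_T-w_0-S_Tg_0$ has norm at most $5LM$, so the angle condition gives $|N_i|\le CLM$. If $N_i\ne0$, the corresponding indicator changed at some time, and hence $|\langle n_i,w_0\rangle|\le4LM$. ∎

### B.2 Proof of Lemma A.3

A neuron is marginal with probability at most $n\rho$, so Markov's inequality bounds their number by $\lesssim k^{3/5}$. By (2), the Gram matrix of any three normalized codes has eigenvalues at least $1/2$. The three corresponding Gaussian projections thus have bounded joint density. The probability that some ball meets three hyperplanes is at most $Ckn^3\rho^3=Cn^3k^{-1/5}$. This proves part 1.

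Part 2 follows from Markov's inequality, since

$$\mathbb E\sum_\ell|v_\ell|^{40}\le Ckm^{20},\qquad\mathbb E|f(W_0)|^2=mk\,\mathbb EH(w)^2\le4mkD,$$

where $w\sim\mathcal N(0,I_D)$.

For part 3, $J(W_0)J(W_0)^T=\sum_\ell|g(w_{\ell,0})|^2v_\ell v_\ell^T$ has mean $k\,\mathbb E|g(w)|^2I$. By independence and Chebyshev's inequality, its Frobenius distance from that mean is $\lesssim\sqrt k$. Moreover, $H(w)=\langle g(w),w\rangle$ gives

$$\mathbb E|g(w)|^2\ge\frac{(\mathbb EH(w))^2}{D}\ge\frac1{8\pi}.$$

The mean therefore dominates at the assumed width. Each of these five estimates can be given failure probability at most $\zeta/5$.

Part 4 follows by the usual count of changed activation patterns. If $\|W-W_0\|_F\le R$, at most $R^2/\rho^2$ neurons have left their balls. Only these neurons and the marginal ones can have a changed pattern. Hence

$$\|J(W)-J(W_0)\|^2\le\sum_\ell|v_\ell|^2|g(w_\ell)-g(w_{\ell,0})|^2\lesssim k^{1/20}\big(k^{3/5}+R^2k^{4/5}\big)\lesssim k^{17/20}.$$

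Dividing by $\beta^2\ge ck$ completes the proof. ∎
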